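# Boosting Nearly One-Sided Classifiers by Voting and Splitting

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A boosting algorithm calls a weak learner on a sequence of distributions over the data and combines the weak hypotheses it receives. Write $\ell=\ln(1/\varepsilon)$. If each weak hypothesis has error at most $1/2-\gamma$, then Boost-by-Majority [8] and AdaBoost [10] reach training error $\varepsilon$ after $O(\ell/\gamma^2)$ calls.

Two earlier works reduce this number. Hatano [11] considers weak hypotheses for which at most a fraction $\tau\le 1/2$ of the error is due to false positives. His Theorem 2 shows that InfoBoost [3, 16] then needs
$$O\big((\tau/\gamma^2+1/\gamma)\,\ell\big)$$
calls. It uses the guarantee only on *balanced* distributions, in which the two labels have equal mass. Alon, Gonen, Hazan and Moran [1] allow the weak hypotheses to be combined by an arbitrary rule. Their Graph Separation Boosting fits $m$ examples with $O((\log m)/\gamma)$ calls, and it generalizes if the base class has finite VC dimension $d_H$.

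To our knowledge, the optimal number of calls for a given $d_H$ has remained open. Freund's lower bound [8] uses base classes of unbounded VC dimension. The lower bounds for parallel boosting [6, 12] account for $d_H$, but stop at $\exp(\Omega(d_H))$ rounds. For fixed $d_H$ they do not grow with $1/\gamma$.

In this paper we improve both upper bounds and prove a matching lower bound. Let $d$ bound the dual VC dimension of the base class; one can always take $d=2^{d_H+1}$. Put
$$L=\min\Big\{\ln m,\ d\ln\Big(e+\frac{\ell}{d\gamma^2}\Big)\Big\},\qquad \tau^*=\min\big\{\tau,\ \gamma\sqrt{L/\ell}\,\big\}.\tag{1}$$
Under Hatano's assumption, our algorithm reaches training error $\varepsilon$ with
$$O\big((\tau^*/\gamma^2+1/\gamma)\,\ell\big)=O\Big(\frac{\ell}{\gamma}+\min\Big\{\frac{\tau\ell}{\gamma^2},\ \frac{\sqrt{L\ell}}{\gamma}\Big\}\Big)$$
calls (Theorem 1). Its output is a linear vote whose threshold depends on some of the weak hypotheses.

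With $d=2^{d_H+1}$, this bound is optimal **up to an absolute constant, simultaneously in $\tau,\gamma,\varepsilon,m$ and $d_H$**, provided that $\gamma\le1/16$, $\varepsilon\le10^{-4}$, $m\ge(\gamma\varepsilon)^{-8}$ and $d_H\ge31$ (Theorem 2). The lower bound covers all randomized black-box boosters that query balanced distributions and output any function of the returned hypotheses.

For example, fix $\tau>0$, $\varepsilon$ and $d_H$ in this range. The optimal number of calls is then $\Theta(\sqrt{\log(1/\gamma)}/\gamma)$. So the logarithm in the $\tilde O(1/\gamma)$ bound of [1] can be reduced to its square root, and no further. The gain is polynomial when $d$ grows. For constant $\tau>0$ and $\varepsilon$, $d\approx1/\gamma$ and $m\ge e^{1/\gamma}$, both earlier bounds are at least of order $\gamma^{-2}$, while ours is $O(\gamma^{-3/2}\sqrt{\log(1/\gamma)})$. We also show that the same number of calls gives small true error, once the sample is large enough (Theorem 3).

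Our potential function interpolates between the square-root criterion of [13, 16] and the count of unseparated pairs in [1]. Our voting step is a pairwise update in the manner of RankBoost [9]. The lower bound borrows noisy copies of the target from [8], and from [12] a weak learner that scans a random list. Its new ingredient is a branching process that keeps the VC dimension of the list small.

Two recent works use different assumptions, and our lower bound does not apply to them. Bressan et al. [5] assume false-positive and false-negative guarantees under all distributions, balanced or not. Prairie and Tan [14] call the weak learner on XORs of the target.

## 2 Preliminaries

Let $X$ be the instance space and $H$ a class of hypotheses $h:X\to\{-1,+1\}$. A sample $S$ consists of examples $(x_i,y_i)\in X\times\{-1,+1\}$, $i=1,\dots,m$. We write $\widehat{\mathrm{err}}_S$ for training error. For a distribution $D$ on examples, $\mathrm{err}_D(h)$ is the error of $h$, and
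$$\mathrm{tp}_D(h)=\Pr_D\{h(x)=+1,\,y=+1\},\qquad \mathrm{fp}_D(h)=\Pr_D\{h(x)=+1,\,y=-1\}.$$
If $D$ is balanced, then $1/2-\mathrm{err}_D(h)=\mathrm{tp}_D(h)-\mathrm{fp}_D(h)$. Throughout, $0\le\tau\le1$, $0<\gamma<1/2$, $0<\varepsilon\le1/2$, $m\ge2$ and $d\ge1$.

**Definition 1.** A hypothesis $h$ is *$(\tau,\gamma)$-weak* for $D$ if $\mathrm{err}_D(h)\le1/2-\gamma$ and $\mathrm{fp}_D(h)\le\tau\,\mathrm{err}_D(h)$. A *$(\tau,\gamma)$-weak learner* for $S$ returns such an $h\in H$ for every balanced distribution on $S$.

The value $\tau=1$ places no condition on false positives.

**Definition 2.** A *booster* receives $S$ and the parameters, and may use randomness. It calls the weak learner adaptively on at most $T$ balanced distributions, and has no other access to $H$. It outputs $G(h_1(x),\dots,h_T(x))$, where the $h_t$ are the returned hypotheses and $G$ is any Boolean function of its choice.

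Let $T^*$ be the least $T$ for which some booster attains $\widehat{\mathrm{err}}_S\le\varepsilon$ with probability at least $1/2$, for all samples of at most $m$ examples, all $H$ of VC dimension at most $d_H$, and all $(\tau,\gamma)$-weak learners.

The *dual VC dimension* of $H$ is the largest $k$ for which some $k$ members of $H$ divide $X$ into $2^k$ nonempty cells. We use three known facts.

- The dual VC dimension is less than $2^{d_H+1}$ [4].
- If the dual VC dimension is at most $d$, then any $k$ members of $H$ divide $X$ into at most $\sum_{i\le d}\binom ki$ cells (Sauer's lemma [15]).
- Distributions $Q,Q'$ on a finite set satisfy $\sum_w\min\{Q(w),Q'(w)\}\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ (the Bretagnolle–Huber inequality [17, Lemma 2.6]).

## 3 Our Analysis

The algorithm, shown in Figure 1, maintains a score $F:X\to\mathbb R$ and a partition of $X$ into cells. For a cell $A$, let
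$$P_A=\frac1m\sum_{x_i\in A,\ y_i=+1}e^{-F(x_i)},\qquad N_A=\frac1m\sum_{x_i\in A,\ y_i=-1}e^{F(x_i)},\qquad Z_A=2\sqrt{P_AN_A}.$$
With $L$ as in (1), the parameters and the potential are
$$\sigma=\max\{\gamma,\ \gamma\sqrt{L/\ell}\,\},\qquad s=\frac{\ell}{\ell+L},\qquad \Phi=\sum_AZ_A^{1+s}.$$
A hypothesis that orders few pairs within a cell wrongly is added to the score. Any other hypothesis is used to split the cells.

> **CellBoost**
>
> 1. Start with $F=0$ and the single cell $X$.
> 2. **While** $\sum_AZ_A>\varepsilon$ **do**
>
>    a) Put $\lambda_A=Z_A^{1+s}/\Phi$. Let $D$ give mass $\lambda_A/2$ to each label in each cell $A$, divided among the examples in proportion to $e^{-y_iF(x_i)}$.
>
>    b) Obtain $h$ from the weak learner on $D$. For each $A$ with $\lambda_A>0$, let
>    $$u_A=\Pr_D\{h=+1\mid A,\,y=+1\},\qquad v_A=\Pr_D\{h=+1\mid A,\,y=-1\}.$$
>
>    c) Put $a=\sum_A\lambda_Au_A(1-v_A)$ and $b=\sum_A\lambda_Av_A(1-u_A)$.
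>
>    d) If $b\le\sigma$, **vote**: add $\alpha h$ to $F$, where $\alpha=\frac12\ln\frac{2a}{a+b}$. Otherwise **split** every cell according to the value of $h$.
>
> 3. Output $h_{\rm final}$, which predicts $+1$ at $x\in A$ if and only if $P_Ae^{2F(x)}>N_A$.

*Figure 1: CellBoost*

Every query is balanced. Apart from the call, a round takes $O(m)$ arithmetic operations. The algorithm does not need to know $\tau$.

**Lemma 1.** $\widehat{\mathrm{err}}_S(h_{\rm final})\le\sum_AZ_A$.

*Proof.* No example is misclassified in a cell with $P_AN_A=0$. In any other cell, the prediction is the sign of $F+c_A$, where $c_A=\frac12\ln(P_A/N_A)$. A mistake implies $e^{-y_i(F(x_i)+c_A)}\ge1$. Hence the cell contributes at most $P_Ae^{-c_A}+N_Ae^{c_A}=Z_A$. ∎

**Lemma 2.** Suppose that $h$ is $(\tau,\gamma)$-weak for $D$, and let $\mu=\min\{\tau,\sigma\}$. A vote multiplies $\Phi$ by at most $\exp\big(-\frac{1+s}2\cdot\frac{\gamma^2}{\gamma+\mu}\big)$. A split multiplies $\Phi$ by at most $e^{-2s\sigma}$, and can occur only if $\sigma<\tau$.

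*Proof.* We have
$$a-b=2(\mathrm{tp}_D(h)-\mathrm{fp}_D(h))\ge2\gamma,\qquad b\le\sum_A\lambda_Av_A=2\,\mathrm{fp}_D(h)\le\tau.$$
So a split requires $\sigma<\tau$, and $b\le\mu$ in every vote. Cells with $Z_A=0$ contribute nothing before or after the round. Let $\theta=(1+s)/2\le1$.

A vote multiplies $P_AN_A$ by
$$R_A=1-u_A(1-v_A)(1-e^{-2\alpha})+v_A(1-u_A)(e^{2\alpha}-1).$$
Substituting $e^{2\alpha}=2a/(a+b)$ gives
$$\sum_A\lambda_AR_A=1-\frac{(a-b)^2}{2(a+b)}\le1-\frac{\gamma^2}{\gamma+b}.$$
The inequality holds because $t^2/(t+2b)$ increases with $t>0$. The potential is multiplied by $\sum_A\lambda_AR_A^\theta\le(\sum_A\lambda_AR_A)^\theta$, which proves the claim for votes.

For a split, put $r_A=u_Av_A$ and $r'_A=(1-u_A)(1-v_A)$. Since $\theta=(1-s)/2+s$, Hölder's inequality bounds the factor on $\Phi$ by
$$\sum_A\lambda_A\big(r_A^\theta+r_A'^{\,\theta}\big)\le\Big(\sum_A\lambda_A\big(\sqrt{r_A}+\sqrt{r'_A}\big)\Big)^{1-s}\Big(\sum_A\lambda_A(r_A+r'_A)\Big)^s.$$
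The first sum on the right is at most 1 by Cauchy–Schwarz. The second equals $1-a-b\le1-2\sigma$. ∎

**Lemma 3.** Suppose that $H$ has dual VC dimension at most $d$, and that the weak learner is $(\tau,\gamma)$-weak. After $k$ splits, the number $r$ of cells containing an example satisfies $\ln r\le L+\sigma k$.

*Proof.* This is clear if $k=0$ or $L=\ln m$. Otherwise $\sigma<\tau\le1$ and $L=d\ln(e+\ell/(d\gamma^2))\ge d$. Sauer's lemma gives
$$r\le\sum_{i\le d}\binom ki\le\sigma^{-d}(1+\sigma)^k.$$
Since $\sigma^2\ge\gamma^2L/\ell\ge\gamma^2d/\ell$, we have $d\ln(1/\sigma)\le L$. ∎

The three lemmas give our upper bound.

**Theorem 1.** Let $H$ have dual VC dimension at most $d$. Given a $(\tau,\gamma)$-weak learner for $S$, CellBoost outputs $h_{\rm final}$ with $\widehat{\mathrm{err}}_S(h_{\rm final})\le\varepsilon$ after at most
$$1+\Big(\frac{6\tau^*}{\gamma^2}+\frac{10}\gamma\Big)\ln\frac1\varepsilon$$
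calls. With $L=\ln m$, the same holds for every $H$.

*Proof.* The error bound follows from Lemma 1 and the stopping rule. Suppose that a new round starts after $T_1$ votes and $T_2$ splits. By the power mean inequality,
$$\varepsilon^{1+s}<\Big(\sum_AZ_A\Big)^{1+s}\le r^s\,\Phi.$$
Initially $\Phi\le1$. Taking logarithms and applying Lemmas 2 and 3, we obtain
$$s\sigma T_2+\frac{1+s}2\cdot\frac{\gamma^2T_1}{\gamma+\mu}<(1+s)\ell+sL=2\ell.$$
Since $\mu\le\tau^*+\gamma$,
$$T_1<\frac{4\ell(\gamma+\mu)}{\gamma^2}\le\frac{4\tau^*\ell}{\gamma^2}+\frac{8\ell}\gamma.$$
If $T_2>0$, then $\sigma<\tau$, so $\tau^*=\gamma\sqrt{L/\ell}\le\sigma$ and
$$T_2<\frac{2(\ell+L)}\sigma\le\frac{2\ell}\gamma+\frac{2L}{\tau^*}=\frac{2\ell}\gamma+\frac{2\tau^*\ell}{\gamma^2}.$$
Adding these bounds and counting the last round proves the claim. When $L=\ln m$, Lemma 3 uses no property of $H$. ∎

If $\tau\le\sigma$, no split occurs and the output is an ordinary linear vote. Table 1 compares the bounds.

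| | $\tau\le\gamma$ | $\gamma<\tau\le\sigma$ | $\tau>\sigma$ |
|---|---|---|---|
| InfoBoost [11] ($\tau\le1/2$) | $\ell/\gamma$ | $\tau\ell/\gamma^2$ | $\tau\ell/\gamma^2$ |
| Graph Separation [1] | $(\ln m)/\gamma$ | $(\ln m)/\gamma$ | $(\ln m)/\gamma$ |
| CellBoost | $\ell/\gamma$ | $\tau\ell/\gamma^2$ | $(\ell+\sqrt{L\ell})/\gamma$ |

*Table 1: Order of the number of calls sufficient for training error $\varepsilon$. The last row is optimal under condition (2) below.*

## 4 A Matching Lower Bound

In this section we assume that
$$\gamma\le1/16,\qquad\varepsilon\le10^{-4},\qquad m\ge(\gamma\varepsilon)^{-8},\qquad d_H\ge31,\qquad d=2^{d_H+1}.\tag{2}$$

### 4.1 The weak learner

Fix integers $M,n\ge1$. Let $X$ consist of $4M$ *blocks*, each with $n$ positive and $n$ negative points. Let $f$ be this labeling, and let $S$ contain every point once. For a block $B$, let $f_B$ be $+1$ exactly on the positive points of $B$.

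We shall generate random hypotheses $g_1,\dots,g_M$ in $M$ stages. The class $H$ is the list consisting of all the $f_B$, then $g_1,\dots,g_M$, and finally $f$. The weak learner returns the first $(\tau,\gamma)$-weak member of the list. One exists, since $f$ always qualifies.

Call a balanced distribution *spread* if the positive points of each block have total mass less than $\gamma$. A query that is not spread is answered by some $f_B$. Call a block *hard* if every function of the string $(g_1(x),\dots,g_M(x))$ mislabels more than a fraction $4\varepsilon$ of its points.

**Lemma 4.** Suppose that $8Mn\le m$ and that the following hold.

(i) For every outcome of the first $t-1$ stages and every spread $D$, the hypothesis $g_t$ is $(\tau,\gamma)$-weak for $D$ with probability at least $1/640$.

(ii) Each block is hard with probability at least $0.95$.

(iii) $H$ has VC dimension at most $d_H$ with probability at least $0.8$.

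Then $T^*\ge(M+1)/6401$.

*Proof.* Consider a booster with $T\le M/6400$ calls. Carry out stage $t$ only when the weak learner first tests $g_t$, and complete the remaining stages after the run. At the first test of $g_t$, the query is spread and is determined by the earlier stages and the booster's random bits. So the test succeeds with conditional probability at least $1/640$, and a success ends the call.

If $M'$ stages are carried out during the run, it follows that $\mathbf E[M']/640\le T$. The last entry $f$ can be reached only if $M'=M$, which has probability at most $0.1$. By (ii) and Markov's inequality, at least $2M$ blocks are hard with probability at least $0.9$. Thus, with probability at least $0.6$, the entry $f$ is never reached, at least $2M$ blocks are hard, and $H$ has VC dimension at most $d_H$.

On this event there are at least $M$ hard blocks $B$ for which $f_B$ was not returned. On each of them, every returned hypothesis is either constant or one of the $g_t$. The output therefore mislabels more than a fraction $4\varepsilon$ of a quarter of the sample. By averaging, the booster fails with probability at least $0.6$ for some fixed $H$ of VC dimension at most $d_H$.

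Hence $T^*>M/6400$. Also $T^*\ge1$, because a constant cannot fit a sample with one example of each label. The claim follows. ∎

Since $T^*\ge1$, the conclusion also holds for $M=0$. We may therefore assume $M\ge1$ in both constructions below.

**Lemma 5.** $T^*=\Omega(\ell/\gamma)$.

*Proof.* Take $M=\lfloor\ell/(32\gamma)\rfloor$ and $n=\lceil\varepsilon^{-3}\rceil$. Then $8Mn\le\gamma^{-1}\varepsilon^{-4}\le m$. At each stage, mark every positive point independently with probability $8\gamma$. Let $g_t$ be $+1$ exactly on the points marked in stages $1,\dots,t$.

There are no false positives. Under a spread distribution, the mass marked at stage $t$ has mean $4\gamma$ and variance at most $4\gamma^2$. By Chebyshev's inequality it is at least $\gamma$ with probability at least $5/9$. This gives (i).

A positive point is never marked with probability $(1-8\gamma)^M\ge e^{-16\gamma M}\ge\sqrt\varepsilon$. By Chebyshev's inequality, with probability at least $1-1/(n\varepsilon)$, a fraction at least $\sqrt\varepsilon/2$ of the positive points of a block are never marked. These points have the same string as the negative ones. Since $\sqrt\varepsilon/4>4\varepsilon$, this gives (ii).

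The positive sets of $g_1,\dots,g_M,f$ form a chain, and those of the $f_B$ are disjoint. Each family induces at most five patterns on four points. So $H$ has VC dimension at most 3, which gives (iii). ∎

### 4.2 A branching construction

Now suppose that $\tau^*>2^{18}\gamma$. Set
$$q=\lceil2^{12}/\tau^*\rceil,\quad p=1/q,\quad\beta=16\gamma/p,\quad M=\lfloor2^{-17}p\ell/\gamma^2\rfloor,\quad n=\lceil e^{pM}\varepsilon^{-3}\rceil.$$
Then $2^{-13}\tau^*\le p\le2^{-12}\tau^*$ and $\beta\le1/2$. Also $p^2\ell/\gamma^2\le L$, so $pM\le\frac12\ln m$. Consequently
$$8Mn\le16Me^{pM}\varepsilon^{-3}\le\gamma^{-2}\varepsilon^{-4}\sqrt m\le m.$$

A *node* of depth $t$ is a block together with a string in $\{-1,+1\}^t$. At depth $t$, a point $x$ occupies the node given by its block and $(g_1(x),\dots,g_t(x))$. Stage $t$ makes the following independent choices.

- Every node of depth $t-1$, occupied or not, becomes *active* with probability $p$.
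- Every point $x$ draws a bit $\omega(x)\in\{0,1\}$ with mean $(1+\beta f(x))/2$.

We set $g_t(x)=+1$ if and only if $\omega(x)=1$ and the node of $x$ at depth $t-1$ is active.

Call a node *live* if each $+1$ in its string immediately follows a prefix that is an active node. Points occupy only live nodes. A live node has one live child, and a second if it is active. So the expected number of live nodes of depth $M$ in a block is $(1+p)^M\le e^{pM}$.

To verify (i) we need an estimate in the spirit of Feige's inequality [7]. The proof is a standard fourth-moment argument.

**Lemma 6.** Let $q\ge2$ be an integer, and let $\xi_i$ be independent Bernoulli variables with mean $1/q$. For finitely many reals $z_i\le\gamma$,
$$\Pr\Big\{\sum_i(\xi_i-1/q)z_i\ge-\gamma\Big\}\ge\frac1{80}.$$

*Proof.* Append $q$ zeros to the $z_i$. Let $I$ index the $q$ smallest values, and let $-w_0\le0$ be the largest of these. With probability $(1-1/q)^q\ge1/4$, all $\xi_i$ with $i\in I$ vanish. The terms in $I$ then sum to at least $w_0$.

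Every other term has absolute value at most $w=\max\{w_0,\gamma\}$. Their sum $U$ is centered and independent of the terms in $I$. If $V$ is its variance, then $\mathbf EU^4\le3V^2+w^2V$.

If $V\le w^2/2$, Chebyshev's inequality gives $\Pr\{U\ge-w\}\ge1/2$. Otherwise $\mathbf EU^4\le5V^2$, and Hölder's inequality gives $(\mathbf E|U|)^2\ge V^3/\mathbf EU^4\ge V/5$. Since
$$\tfrac12\mathbf E|U|=\mathbf E[U\mathbf 1_{U>0}]\le\sqrt{V\Pr\{U>0\}},$$
we get $\Pr\{U>0\}\ge1/20$. In both cases $\Pr\{U\ge-w\}\ge1/20$. Finally, $w_0-w\ge-\gamma$. ∎

**Lemma 7.** The construction satisfies (i).

*Proof.* Fix the earlier stages and a spread $D$. For a node $A$ of depth $t-1$, let $\xi_A$ indicate that it is active. Put $z_A=\sum_xD(x)f(x)\omega(x)$, where the sum is over the points occupying $A$. Then $z_A\le\gamma$, and
$$\mathrm{tp}_D(g_t)-\mathrm{fp}_D(g_t)=\sum_A\xi_Az_A.$$

Generate $\omega$ as follows. Each point is *forced* with probability $\beta$, in which case $\omega(x)=(1+f(x))/2$. Otherwise $\omega(x)$ is a fair bit. Because $D$ is balanced,
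$$\sum_Az_A=\sum_xD(x)f(x)\big(\omega(x)-\tfrac12\big).$$
Given the forced set, this is half its mass plus a symmetric random variable.

The mass of the forced positive points has mean $\beta/2$ and variance at most $\beta\gamma/2$. It is therefore at least $\beta/4$ with probability at least $1-8\gamma/\beta\ge1/2$. Thus, with probability at least $1/4$, we have $p\sum_Az_A\ge p\beta/8=2\gamma$. Applying Lemma 6 conditionally on $\omega$ shows that $\mathrm{err}_D(g_t)\le1/2-\gamma$ with probability at least $1/320$.

The quantity $\mathrm{tp}_D(g_t)+\mathrm{fp}_D(g_t)$ has mean $p/2$, so it exceeds $320p$ with probability at most $1/640$. If it does not, then $\mathrm{fp}_D(g_t)\le\tau/4$ and $\mathrm{err}_D(g_t)\ge1/2-\mathrm{tp}_D(g_t)\ge1/4$. Both conditions of Definition 1 therefore hold with probability at least $1/320-1/640=1/640$. ∎

**Lemma 8.** The construction satisfies (ii).

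*Proof.* Fix a block and condition on which nodes are active. The strings of its positive points are then independent with a common law $Q^+$. Those of its negative points are independent with a common law $Q^-$.

By the chain rule, $\mathrm{KL}(Q^+\|Q^-)$ equals $\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2$ times the expected number of active nodes visited by a positive point. Averaged over the activations, that number is $pM$. Hence
$$\mathbf E\,\mathrm{KL}(Q^+\|Q^-)\le4\beta^2pM=2^{10}\gamma^2M/p\le\ell/128.$$
With probability at least $63/64$ the divergence is at most $\ell/2$. In that case $\sum_w\min\{Q^+(w),Q^-(w)\}\ge\sqrt\varepsilon/2$.

Let $\hat Q^\pm$ be the empirical distributions of the strings in the block. For a law supported on $K$ strings, Cauchy–Schwarz bounds the expected $\ell_1$ error of its empirical version by $\sqrt{K/n}$. Averaging over the activations gives
$$\mathbf E\big[\|\hat Q^+-Q^+\|_1+\|\hat Q^--Q^-\|_1\big]\le2\sqrt{e^{pM}/n}\le2\varepsilon^{3/2}.$$
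This sum exceeds $\varepsilon$ with probability at most $2\sqrt\varepsilon\le0.02$. So, with probability at least $0.95$, every function of the string mislabels a fraction of the block that is at least
$$\tfrac12\sum_w\min\{\hat Q^+(w),\hat Q^-(w)\}\ge\tfrac12\big(\sqrt\varepsilon/2-\varepsilon\big)>4\varepsilon.\qquad∎$$

**Lemma 9.** The construction satisfies (iii).

*Proof.* We first bound $M$. Put $\zeta=p^2\ell/(d\gamma^2)$. From $p^2\ell/\gamma^2\le L$ and (1),
$$\zeta\le\ln(e+\zeta q^2)\le\ln(e+\zeta)+2\ln q\le1+\zeta/e+2\ln q.$$
Hence $\zeta\le5\ln q$. Since $pM\le2^{-17}d\zeta$, we obtain
$$e^{pM}\le q^{d/10^4},\qquad M\le dq^2.\tag{3}$$
By Markov's inequality, with probability at least $0.9$ there are at most $K=40Me^{pM}$ live nodes of depth $M$. There are then at most $K$ at every depth.

Let $k=d_H+1$, so that $d=2^k$, and let $j=\lceil k/2\rceil\ge16$. A *bad configuration* consists of a depth $t_0$, a choice of $j$ distinct live nodes of that depth, and a live descendant of depth $M$ of each. We require that at least $d/4$ positions $t>t_0$ be *heavy*, meaning that at least $j/2$ of the $j$ descendants have $+1$ in position $t$.

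*A shattered set yields a bad configuration.* Suppose that $H$ shatters $k$ points. The $f_B$ and $f$ induce at most $k+2$ patterns on them. If the points occupied fewer than $j$ nodes at depth $M$, the $g_t$ would induce at most $2^{j-1}$ further patterns, which is too few.

So let $t_0$ be the first depth at which the points occupy at least $j$ nodes. The $g_t$ with $t<t_0$ are constant on each node of depth $t_0-1$. Hence $g_1,\dots,g_{t_0}$ induce at most $2^{j-1}+1$ patterns. Choose $j$ of the points in distinct nodes of depth $t_0$. At least $2^{k-1}$ patterns are $+1$ on at least half of the chosen points. Of these, at least
$$2^{k-1}-2^{j-1}-k-3\ge d/4$$
must come from distinct $g_t$ with $t>t_0$. The nodes occupied by the chosen points form a bad configuration.

*Bad configurations are unlikely.* Fix $t_0$, and condition on the activations at depths less than $t_0$. Suppose that at most $K$ nodes of depth $t_0$ are live. There are at most $K^j$ choices of $j$ of them. Their descendants are described by a $j\times(M-t_0)$ matrix of signs.

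If the matrix has $c$ entries $+1$, then all $j$ descendants are live with probability $p^c$, because the $j$ subtrees are disjoint. To sum $p^c$ over the matrices, choose $d/4$ heavy columns. Each contributes a factor at most $2^jp^{j/2}$, and each other column contributes at most $(1+p)^j$. Summing also over $t_0$, the probability that a bad configuration exists and every depth has at most $K$ live nodes is at most
$$(M+1)\,\big(Ke^{pM}\big)^j\,\big(M(4p)^{j/2}\big)^{d/4}.\tag{4}$$

Since $q\ge2^{12}$, we have $4p\le q^{-5/6}$. By (3), $M\le4^jq^2\le q^{j/6+2}$. Therefore
$$M(4p)^{j/2}\le q^{2-j/4}\le q^{-j/8}.$$
By (3) and $d\ge2^{32}$,
$$M+1\le Ke^{pM}\le40\,d\,q^{2+d/5000}\le q^{d/100}.$$
So (4) is at most $q^{(j+1)d/100-jd/32}<0.1$. With probability at least $0.8$, no set of $d_H+1$ points is shattered. ∎

We can now determine $T^*$.

**Theorem 2.** Under (2), for every $\tau\in[0,1]$,
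$$T^*=\Theta\Big(\Big(\frac{\tau^*}{\gamma^2}+\frac1\gamma\Big)\ln\frac1\varepsilon\Big),$$
where the implied constants are absolute.

*Proof.* The upper bound is Theorem 1, which is nondecreasing in $m$. Lemma 5 gives $T^*=\Omega(\ell/\gamma)$, and this suffices if $\tau^*\le2^{18}\gamma$. Otherwise Lemmas 4, 7, 8 and 9 give $T^*\ge(M+1)/6401=\Omega(\tau^*\ell/\gamma^2)$. ∎

The hard classes have dual VC dimension less than $d$. Rounding $d$ down to a power of two changes $L$ by at most a factor 2. Thus Theorem 2 also holds for classes of dual VC dimension at most $d$, for any $d\ge2^{32}$.

The case $\tau=1$ also covers ordinary weak learners, which must have error at most $1/2-\gamma$ under *all* distributions, if $\gamma\le1/32$ and $d_H\ge33$. Indeed, a $(1,2\gamma)$-weak learner simulates one as follows. If some label has mass at least $1/2+\gamma$, return that constant. Otherwise rebalance the query, which moves it by less than $\gamma$ in total variation, and make one call. Adding the two constants raises the VC dimension by at most 2. Now apply Theorem 2 with $2\gamma$ and $d_H-2$.

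## 5 Learning with Small True Error

The thresholds of CellBoost can depend on many cells, so we finish by checking that it generalizes. Let $T$ be the bound of Theorem 1 with $L$ replaced by $d\ln(e+\ell/(d\gamma^2))$, rounded down. This number does not depend on $m$. Put $V=(d_H+1)T+(T+1)^d$.

**Theorem 3.** Let $H$ have VC dimension at most $d_H$ and dual VC dimension at most $d$. For $0<\delta<1$, let $S$ consist of
$$m\ge\frac C\varepsilon\Big(V\ln\frac V\varepsilon+\ln\frac1\delta\Big)$$
independent examples from a distribution $D$, where $C$ is an absolute constant. With probability at least $1-\delta$, the following holds. Given any $(\tau,\gamma)$-weak learner for $S$, CellBoost makes at most $T$ calls and $\mathrm{err}_D(h_{\rm final})\le3\varepsilon$.

*Proof.* Let $\mathcal G$ be the class of hypotheses of the form in Figure 1 built from at most $T$ members of $H$. Let $\Pi$ be the largest number of labelings that $\mathcal G$ induces on $2m$ points.

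On these points there are at most $(2m+1)^{d_HT}$ choices for the values of $h_1,\dots,h_T$, and $2^T$ choices for the rounds that split. Given these choices, the output is a linear threshold function of the $h_t$ and at most $(T+1)^d$ cell indicators. Constant predictions on a cell are obtained by large coefficients. Hence $\ln\Pi=O(V\ln m)$.

Vapnik's relative deviation bound [2] implies that, with probability at least $1-\delta$, every $h\in\mathcal G$ satisfies
$$\mathrm{err}_D(h)\le2\,\widehat{\mathrm{err}}_S(h)+\frac{4\big(\ln\Pi+\ln(4/\delta)\big)}m.$$
The last term is at most $\varepsilon$ by the choice of $m$. Theorem 1 completes the proof. ∎

As in [1], this sample size grows like $T^d$, and we do not claim that it is optimal.

The number of calls is optimal for true error too, when $\gamma,\varepsilon,d_H$ and $d$ satisfy (2) and the output is a function of the returned hypotheses. To see this, apply Theorem 2 with $m$ so large that $L=d\ln(e+\ell/(d\gamma^2))$, and take $D$ uniform on the hard sample. A booster that is given this sample can simulate any number of draws from $D$, and its training error equals the error under $D$.
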